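# MINIMAX AND SELF-TUNING CONTROL OF A PARTIALLY OBSERVED REPLACEMENT PROBLEM WITH AGEING UNITS

Claude

*Autonomous unpublished manuscript*

**Key Words:** Stochastic adaptive control, partial observations, replacement, NBUE distributions, least favorable laws.

## Abstract

The threshold policy of the binary replacement problem with a noisy sensor is designed for units that do not age. We ask what it costs when they do. We prove that the policy designed for failure rate θ never exceeds its nominal average cost when the lifetime is new better than used in expectation (NBUE) with mean at least 1/θ. Thus the geometric law is least favorable in this class, and the policy is exactly minimax. The result extends to several hidden fault states, provided each costs more than the optimal average cost. It fails for the larger harmonic NBUE class. Estimating θ from the first reading after each reset destroys the guarantee. We give a scalar recursive estimator that preserves it: with the sensor and the cost parameters known, the certainty equivalent policy meets the minimax bound w.p.1 without knowing θ, even if the law of each unit is chosen from the class in light of the past.

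## I. Introduction

The replacement of a unit whose failure can only be inferred from noisy readings goes back to Girshick and Rubin [6], and is closely tied to Shiryaev's detection problem [15]. For a geometric lifetime, it is optimal to replace when the conditional probability of failure reaches a threshold. Fernández-Gaucherand, Arapostathis and Marcus [5] treated an unknown failure rate. They estimate it from the first reading after each reset, and prove that the certainty equivalent policy is self-optimizing. Later learning results, such as [11] and the $\tilde O(\sqrt t)$ regret bound of [14], also take the true system to lie in the assumed model class.

The estimator of [5] looks only at new units, and new units are representative only if there is no ageing. This suggests a question. *What does the threshold policy cost when units wear out, and can its one parameter be tuned so that wear never does harm?* The answer is not evident. A Markov controller has no notion of age, and its false alarms discard units and so decide which ages are ever seen. We shall see that a lifetime with the same mean as the geometric one, and less variable, can be more expensive.

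The closest exact result we know is that of Unnikrishnan, Veeravalli and Meyn [17]. They find least favorable *observation* laws for a single change, and their Bayesian theorem requires a geometric change time and a known pre-change law. General change-time laws are treated asymptotically in [16], and numerically, for control charts, in [10]. The conservativeness of exponential procedures under ageing is classical in life testing [2], where failures are observed.

In this paper we derive an exact formula for the cost of the threshold policy under an arbitrary lifetime law. It yields a minimax theorem over the NBUE class, which also covers better sensors and more general hidden fault models. We show how far the class can be enlarged, and that the scheme of [5] can then cost almost as much as never replacing. Finally, we construct a certainty equivalent policy that chooses the failure rate whose optimal cost matches the estimated cost being incurred. It meets the minimax bound for every value of the unknown rate. It is also self-optimizing for every geometric law, without the prior bounds on the rate needed in [5].

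Our telescoping argument is in the manner of Mandl [8], and we use stochastic monotonicity as in [4]. The geometry of the NBUE class is that of the total time on test transform [7]. Tuning a renewal policy by its running average cost is an idea found in [3], [9], [12]. Here the cost is hidden, and the tuned model is wrong. In this last respect the result is in the spirit of the self-tuning property of [1].

## II. A Partially Observed Replacement Problem with Ageing

A unit has lifetime $\kappa\in\mathbb N\cup\{\infty\}$, and its state at age $t\ge0$ is $X_t=I[\kappa\le t]$. At each age $t\ge1$ a reading $Y_t\in\{0,1\}$ is taken. It equals $X_t$ with known probability $q\in(1/2,1)$, and the errors are independent. In each period the controller either operates, at cost $CX_t$, or replaces, at cost $R$, where $0<C<R$. After a replacement, the next period begins with a unit of age 0. The costs incurred are not observed, and the first unit is new.

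We write
$$F(n)=\mathcal P\{\kappa\le n\},\qquad S(n)=1-F(n),\qquad M(n)=E\min\{\kappa,n\}=\sum_{k<n}S(k).$$
The model of [5] is the geometric case $G_\theta(n)=1-(1-\theta)^n$. Its optimal average cost is denoted by $\Gamma_\theta$.

A *rule* is a stopping time τ of the readings of one unit. It produces a cycle of length $\ell=\tau+1$ and cost $c=R+C(\tau-\kappa)^+$. If lifetimes are i.i.d. with law $F$ and $E_F\tau<\infty$, repeating the rule gives the average cost $J(\tau,F)=E_Fc/E_F\ell$. We write $J(\pi,F)$ for the upper expected average cost of a general, history-dependent policy π.

### A. Threshold Rules.

Let $\rho_t$ be the conditional probability of failure computed from the model $G_\theta$, and let $\theta_c=C/(R-C)$. We use the following known facts.

**Theorem 2.1** ([5, Theorems 3.1, 3.2 and 4.1]). *Let $\theta\in(0,1]$. If $\theta\ge\theta_c$, then $\Gamma_\theta=C$. If $\theta<\theta_c$, there are a bounded function $h$ with $h(0)=0$, and a threshold $\alpha\in(0,1)$, such that*
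$$\Gamma_\theta+h(\rho)=\min\big\{C\rho+E[h(\rho_1)\mid\rho_0=\rho]\,;\ R\big\}.\tag{2.1}$$
*The first term is less than, equal to, or greater than $R$ according as $\rho<\alpha$, $\rho=\alpha$ or $\rho>\alpha$. Replacing when $\rho_t\ge\alpha$ is optimal.*

Let $\Theta=(0,\min\{1,\theta_c\})$ and $\lambda=q/(1-q)$. For $\theta\in\Theta$, the odds $x_t=\rho_t/(1-\rho_t)$ satisfy
$$x_{t+1}=\Psi_{Y_{t+1}}(x_t),\qquad \Psi_y(x)=\lambda^{2y-1}\,\frac{x+\theta}{1-\theta}.$$
The map $\Psi_y(x)$ is increasing in $x$ and $y$. With $A=\alpha/(1-\alpha)$, let $\sigma(x)$ be the first $t\ge0$ at which $x_t\ge A$, when $x_0=x$. The *threshold rule* is $\tau_\theta=\sigma(0)$. It is a function of the readings, so it can be used whatever the true lifetime law.

Suppose $r$ consecutive ones carry the odds from 0 into $[A,\infty)$, as they do if $\theta\lambda^r\ge A$. Then they do so from every $x$. Each reading is 1 with conditional probability at least $1-q$. Hence, for every lifetime law and every $x$,
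$$E\sigma(x)\le r(1-q)^{-r},\qquad E\sigma(x)^2\le2r^2(1-q)^{-2r}.\tag{2.2}$$

### B. Ageing Classes.

For $\theta\in(0,1]$ define
$$\mathcal C_\theta=\{F:\ F(n)\le\theta M(n)\ \text{ for all }n\ge1\}.$$
These are the laws for which replacement at any fixed age yields at most θ failures per period of sound operation. The class is convex, increases with θ, and contains $G_\theta$, for which equality holds. Every law belongs to $\mathcal C_1$.

A law with finite mean $m$ is NBUE if $E[\kappa-n\mid\kappa>n]\le m$ whenever $S(n)>0$. This reads $m-M(n)\le mS(n)$, so it is the statement $F\in\mathcal C_{1/m}$. Thus $\mathcal C_\theta$ contains all NBUE laws with mean at least $1/\theta$, including those with increasing failure rate (IFR).

## III. The Geometric Law is Least Favorable

### A. The Cost of the Threshold Rule.

Fix $\theta\in\Theta$, and write $g=\Gamma_\theta$ and $\tau=\tau_\theta$. Equation (2.1) at $\rho=1$ gives $C+h(1)>R=g+h(1)$, so $g<C$.

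Let $E^0$ refer to a unit that is good at time 0 and has a geometric residual life. Let $E^1$ refer to a failed unit, and $E_\infty$ to a unit that never fails. For a stopping time σ with finite means, put
$$a_\sigma=E^0\sum_{t<\sigma}(CX_t-g),\qquad b_\sigma=(C-g)E^1\sigma.$$
Let $a(x)=a_{\sigma(x)}$ and $b(x)=b_{\sigma(x)}$. Both vanish on $[A,\infty)$.

**Lemma 3.1.**

*(i) The function $b$ is nonnegative and nonincreasing. The function $a$ is nonpositive and nondecreasing, and $a(0)=g-R$.*

*(ii) We have $a\le-g$ on $[0,A)$, and $g/(C-g)\le A\le R/(C-g)$.*

PROOF: By (2.1) and optional stopping,
$$h(\rho)\le(1-\rho)a_\sigma+\rho b_\sigma+R-g,$$
with equality for $\sigma=\sigma(\rho/(1-\rho))$. Taking $\rho=0$ gives $a(0)=g-R$. Dividing by $1-\rho$ gives
$$a(x)+xb(x)\le a_\sigma+xb_\sigma.\tag{3.1}$$

(i) If $x\le x'$, then $\sigma(x')\le\sigma(x)$ on every path, so $b(x')\le b(x)$. Now (3.1) with $\sigma=\sigma(x')$ yields
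$$a(x')-a(x)\ge x\,(b(x)-b(x'))\ge0.$$
With $\sigma=0$ it yields $a(x)\le-xb(x)\le0$.

(ii) With $\sigma=1$, (3.1) reads $a(x)+xb(x)\le-g+x(C-g)$. At $x=A$ this is the lower bound on $A$. For $x<A$ we have $b(x)\ge C-g$. Hence $a(x)\le-g$, and also $x(C-g)\le-a(x)\le R$. □

Define
$$\tilde a=q\,a\circ\Psi_0+(1-q)\,a\circ\Psi_1,\qquad \tilde b=(1-q)\,b\circ\Psi_0+q\,b\circ\Psi_1,\qquad \Delta=\tilde b-\tilde a.$$
The function Δ is the damage done by a failure in the coming period. By Lemma 3.1 it is nonnegative and nonincreasing: a failure matters less when the unit is already under suspicion. Conditioning on the first transition gives
$$a(x)=-g+\tilde a(x)+\theta\Delta(x),\qquad x<A.\tag{3.2}$$
Starting from $x_0=0$, let
$$u_k=\mathcal P_\infty\{\tau>k\},\qquad w_k=E_\infty[\Delta(x_k);\ \tau>k].$$

**Lemma 3.2.** *The sequence $w_k$ is nonincreasing, and $0\le w_k\le gu_k/\theta$. If $g<R/2$, then $w_0\ge g/2$.*

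PROOF: Let $\mathcal K\varphi(x)=I[x<A]\,E_\infty\varphi(\Psi_{Y_1}(x))$. This operator preserves the class of nonnegative nonincreasing functions. Hence $\varphi_k=\mathcal K^k(\Delta\,I[\,\cdot<A])$ lies in that class, and
$$w_{k+1}=\mathcal K\varphi_k(0)\le\varphi_k(0)=w_k.$$
By (3.2), $\theta\Delta(0)=g+a(0)-\tilde a(0)\le g$, which gives the upper bound.

The rule $\tau\equiv1$ costs $R/2$. So if $g<R/2$, then $\Psi_0(0)<A$. Lemma 3.1 now gives $w_0\ge-q\,a(\Psi_0(0))\ge qg$. □

**Theorem 3.1.** *Let $\theta\in\Theta$. For every lifetime law $F$, the rule $\tau_\theta$ satisfies*
$$E_F[c-\Gamma_\theta\ell]=\sum_{n\ge1}(w_{n-1}-w_n)\big(F(n)-\theta M(n)\big).\tag{3.3}$$
*The weights $w_{n-1}-w_n$ are nonnegative and do not depend on $F$. In particular, $J(\tau_\theta,F)\le\Gamma_\theta$ for all $F\in\mathcal C_\theta$.*

PROOF: Let $p_{k+1}=S(k)-S(k+1)$. Let $a_k$, $\tilde a_k$ and $\tilde b_k$ be the $E_\infty$-expectations of $a(x_k)$, $\tilde a(x_k)$ and $\tilde b(x_k)$ over the event $\{\tau>k\}$.

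Given $\kappa>k$, the first $k$ readings have the law $\mathcal P_\infty$. So a good unit is operated at age $k$ with probability $S(k)u_k$. On $\{\kappa=k+1,\ \tau>k\}$, the conditional mean of $(C-g)(\tau-\kappa)$ is $\tilde b(x_k)$. Therefore
$$E_F[c-g\ell]=R-g+\sum_{k\ge0}\big(-gS(k)u_k+p_{k+1}\tilde b_k\big).\tag{3.4}$$

By (3.2), $-gu_k=a_k-\tilde a_k-\theta w_k$. Also $\tilde b_k=\tilde a_k+w_k$. Thus the $k$th summand equals
$$S(k)a_k-S(k+1)\tilde a_k+\big(p_{k+1}-\theta S(k)\big)w_k.\tag{3.5}$$
Since $a$ vanishes on $[A,\infty)$, we have $\tilde a_k=a_{k+1}$. All series converge absolutely, because $\sum u_k<\infty$. The first two terms of (3.5) telescope to $a(0)=g-R$, leaving
$$E_F[c-g\ell]=\sum_{k\ge0}\big(p_{k+1}-\theta S(k)\big)w_k.\tag{3.6}$$
Substituting $w_k=\sum_{n>k}(w_{n-1}-w_n)$ and exchanging the sums gives (3.3). The remaining claims follow from Lemma 3.2. □

**Corollary 3.1.** *For every $\theta\in(0,1]$,*
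$$\min_\pi\ \max_{F\in\mathcal C_\theta}J(\pi,F)=\Gamma_\theta.$$
*For $\theta\in\Theta$, the pair $(\tau_\theta,G_\theta)$ is a saddle point.*

PROOF: No policy does better than $\Gamma_\theta$ against $G_\theta$. For $\theta\in\Theta$, apply Theorem 3.1. If $\theta\ge\theta_c$, never replacing costs at most $C=\Gamma_\theta$ under any law. If $\theta=1<\theta_c$, the optimal rule is $\tau\equiv1$, which costs $R/2$ under any law. □

The sensor may be uncertain as well, both before and after the failure.

**Corollary 3.2.** *Let $\theta\in\Theta$ and $F\in\mathcal C_\theta$. Suppose the actual sensor errs independently, with probability $e_0\in(0,1-q]$ on a good unit and $e_1\in[0,1-q]$ on a failed one. Then $\tau_\theta$, still computed from $q$, has average cost at most $\Gamma_\theta$.*

PROOF: Keep the functions $a,b,\tilde a,\tilde b,\Delta$, but let $E_\infty$ refer to the actual sensor. The proof that $w_k$ is nonincreasing is unchanged, and $\sum u_k<\infty$ since $e_0>0$. More ones after a failure can only hasten replacement, so (3.4) holds with "≤". Fewer ones before it give $\tilde a_k\ge a_{k+1}$, since $a$ is nondecreasing. By (3.5), formula (3.3) holds with "≤". □

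The next lemma is needed for adaptation. Let $\overline\Gamma=\min\{C,R/2\}$.

**Lemma 3.3.** *On $(0,1]$, $\Gamma_\theta$ is nondecreasing, $\Gamma_\theta/\theta$ is nonincreasing, and $\Gamma_\theta\le2R\sqrt\theta$. There is $\theta_*\in(0,\min\{1,\theta_c\}]$ such that Γ maps $(0,\theta_*)$ homeomorphically onto $(0,\overline\Gamma)$, and $\Gamma_\theta=\overline\Gamma$ for $\theta\ge\theta_*$.*

PROOF: Monotonicity follows from Corollary 3.1. Its proof also shows that $\Gamma_\theta\le\overline\Gamma$, with equality outside Θ.

For $\theta\in\Theta$ and $\theta'\in(0,1]$, (3.6) gives
$$E_{G_{\theta'}}[c-g\ell]=(\theta'-\theta)\sum_k(1-\theta')^kw_k.$$
If $\theta'>\theta$, Lemma 3.2 bounds this by $(\theta'/\theta-1)\,g\,E_{G_{\theta'}}\ell$, so $\Gamma_{\theta'}\le g\theta'/\theta$. Hence $\Gamma_\theta/\theta$ is nonincreasing, and Γ is positive and continuous. If $\theta'<\theta$ and $g<\overline\Gamma$, the sum is positive, so $\Gamma_{\theta'}<g$.

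Finally, replacement at age $n=\lfloor\theta^{-1/2}\rfloor$ costs at most $R/(n+1)+C\theta n/2\le2R\sqrt\theta$. □

### B. How Far the Theorem Extends.

The next class in the usual ageing hierarchy consists of the harmonic NBUE laws. These are the laws that are smaller in the convex order than the geometric law with the same mean. Theorem 3.1 does not extend to them.

**Example 3.1.** Take $C=1$, $\theta=1/2$, and $q$ slightly above $1/2$, so that $\rho_t$ is close to $1-2^{-t}$ for $t\le4$. The readings 111 give the strictly largest value of $\rho_3$. Choose $g$ strictly between this value and the next largest. Then $\rho_t<g$ for $t\le2$. For $t\ge4$, $\rho_t$ is at least the value produced by 0000, which exceeds $g$.

Let $\tau=3$ after the readings 111, and $\tau=4$ otherwise. This rule operates exactly when $\rho_t<g$, so it is the unique minimizer of $E\sum_{t<\tau}(\rho_t-g)$. Define $R$ so that the minimum is $g-R$. As $q\downarrow1/2$, we have $R\to9/4$, so $R>C$ and $\theta\in\Theta$. Every rule has $E[c-g\ell]\ge0$, with equality only for τ. Hence $g=\Gamma_\theta$ and $\tau=\tau_\theta$.

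For $k=1,2,3$,
$$\phi(k):=E[c-g\ell\mid\kappa=k]=R+3-k-4g+(1-g)\big(1-(1-q)^{k-1}q^{4-k}\big).$$
Form $F$ from $G_\theta$ by moving mass $\eta\in(0,1/8]$ from each of the ages 1 and 3 to age 2. Then $F$ is harmonic NBUE with mean 2, and
$$E_F[c-g\ell]=\eta\big(2\phi(2)-\phi(1)-\phi(3)\big)=\eta(1-g)q(2q-1)^2>0.$$

The *model*, on the other hand, can be enlarged considerably. Consider the following general one.

- At age κ the unit enters a fault state $j\in\{1,\dots,d\}$ with probability $\nu_j$. It then moves among the fault states by a stochastic matrix $Q$. Every fault state is reachable.
- In state $j\in\{0,\dots,d\}$, the reading has a strictly positive law $f_j$ on a finite set, and operation costs $C_j$, with $C_0=0$.
- Replacement costs $R>0$ for a good unit and $R+D$ for a faulty one, where $D\ge0$.
- The design law $G$ has failure rates $\theta_k=\mathcal P\{\kappa=k+1\mid\kappa>k\}$ with $0<\theta_0\le\theta_1\le\cdots<1$.
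- The infimum $\Gamma(G)$ of $J(\tau,G)$, over rules with finite mean, satisfies $\Gamma(G)<\min_{j\ge1}C_j$.

No ordering is imposed on $Q$ or on the $f_j$. The following is proved in the Appendix.

**Theorem 3.2.**

*(i) In this model, there is an optimal rule $\tau_G$ for $G$ such that $J(\tau_G,F)\le\Gamma(G)$ whenever*
$$F(n)\le\sum_{k<n}\theta_kS(k)\qquad\text{for all }n\ge1.$$
*For $G=G_\theta$, the condition is $F\in\mathcal C_\theta$.*

*(ii) Conversely, let $\theta\in(0,1)$ and $F\notin\mathcal C_\theta$. There is a model of this kind, with $d=1$ and $G=G_\theta$, whose unique optimal rule satisfies $J(\tau_G,F)>\Gamma(G)$.*

Thus, among laws with mean $m>1$, the NBUE laws are exactly those for which designing for $G_{1/m}$ is safe in every such model.

## IV. The Adaptive Problem with Ageing

We return to the binary model, with θ unknown. The policy $\pi^a$ of [5] uses the threshold rule of an estimate that lies in $\Theta_\delta=[\delta,\min\{1,\theta_c-\delta\}]$. The estimate is a function of the first readings of the successive units, and is updated when such a reading arrives. For geometric lifetimes with rate in the interior of $\Theta_\delta$, it converges w.p.1 to that rate [5, Corollary 4.1].

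**Proposition 4.1.** *For every $\zeta>0$ there is an IFR law, with mean $m$, such that $\Gamma_{1/m}\le\zeta$ while, for all sufficiently small δ, the lower long-run average cost of $\pi^a$ is at least $C-\zeta$ w.p.1.*

PROOF: Let $r(\theta)$ be the least possible value of $\tau_\theta$, which is attained on a string of ones. By (2.2) and Lemma 3.3,
$$\frac{R}{1+r(\theta)(1-q)^{-r(\theta)}}\le\Gamma_\theta\le2R\sqrt\theta.$$
So $r(\theta)\to\infty$ as $\theta\to0$.

Choose an integer $L\ge2$ with $2R\sqrt{2/L}\le\zeta$. Then choose ϑ so small that $2\vartheta\in\Theta$, $(1-\vartheta)^L\ge1/2$, and $r(\theta)\ge CL/\zeta$ for all $\theta\le2\vartheta$. Let κ be the minimum of $L$ and a $G_\vartheta$ variable. Its law is IFR with $m\ge L/2$, so $\Gamma_{1/m}\le\zeta$.

The first readings have the same joint law as under $G_\vartheta$. Hence, for $\delta<\vartheta$, the estimates converge to ϑ. Eventually every cycle is longer than $CL/\zeta$, and at most $L$ of its periods cost less than $C$. □

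### A. Cost Estimation.

The guarantee of Theorem 3.1 concerns cost, so we estimate cost directly. For a cycle run with $\tau=\tau_\theta$, $\theta\in\Theta$, put
$$s_t=(1-q)\,I[\Psi_0(x_{t-1})<A]+q\,I[\Psi_1(x_{t-1})<A].$$
This is the probability that the rule would keep a failed unit at age $t$. Define
$$\hat c=R+C\sum_{t=1}^{\tau}s_t\,\frac{Y_t-(1-q)}{2q-1}.\tag{4.1}$$
For the rule $\tau\equiv1$, put $\hat c=R$.

**Lemma 4.1.** *$E_F\hat c=E_Fc$ for every lifetime law $F$.*

PROOF: Condition on κ and $Y_1,\dots,Y_{t-1}$. On $\{\tau\ge t\}$, the $t$th summand in (4.1) has conditional mean $s_tX_t$. So does $X_tI[\tau>t]$. Summing over $t$, which (2.2) permits, proves the claim. □

### B. Adaptive Policy.

Fix a gain $\beta\ge1$, margins $\epsilon_i\in(0,\overline\Gamma/2]$, and an initial value $g_1\in[0,R]$. The policy $\pi^s$ carries one number $g_i$ from cycle to cycle. In cycle $i$ it acts as follows.

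(a) If $R<2C$ and $g_i>R/2+\epsilon_i$, set $\hat\theta_i=1$ and use its optimal rule $\tau\equiv1$.

(b) Otherwise, let $\bar g_i$ be the point of $[\epsilon_i,\overline\Gamma-\epsilon_i]$ nearest to $g_i$. Solve $\Gamma_{\hat\theta_i}=\bar g_i$, which is possible by Lemma 3.3, and use $\tau_{\hat\theta_i}$.

At the end of the cycle, update by
$$g_{i+1}=g_i+\frac\beta i\,\xi_i,\qquad \xi_i=\hat c_i-g_i\ell_i.\tag{4.2}$$
Every cycle is run with a rule that is optimal for the current estimate. There are no forced replacements.

## V. Average Cost Guarantee of the Adaptive Policy

Let $\{\mathcal G_i\}$ be a filtration such that $\mathcal G_i$ contains the lifetimes and readings of the first $i-1$ cycles. We consider the following condition.

**(H$_\theta$)** Given $\mathcal G_i$, the $i$th lifetime has a law $F_i\in\mathcal C_\theta$. The sensor errors in cycle $i$ are independent of this lifetime and of $\mathcal G_i$.

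The laws $F_i$ are unknown and may depend on the past in any way. Below, $K$ denotes constants depending only on $q,C,R,\beta$ and the margins.

In case (b), Lemmas 3.1 and 3.3 give $A\le R/\epsilon_i$ and $\hat\theta_i\ge(\epsilon_i/2R)^2$. So (2.2) applies with $r=\lceil\log(4R^3/\epsilon_i^3)/\log\lambda\rceil$. In both cases, therefore,
$$E[\ell_i^2\mid\mathcal G_i]\le B_i:=K(R/\epsilon_i)^K.\tag{5.1}$$
Note also that $|\hat c_i|\le K\ell_i$ and $0\le c_i\le R\ell_i$. By Lemma 4.1,
$$\bar\xi_i:=E[\xi_i\mid\mathcal G_i]=E[c_i-g_i\ell_i\mid\mathcal G_i].$$

**Lemma 5.1.** *Assume (H$_\theta$), and let $\mu_i=\min\{\theta/2,\,2\epsilon_i/R\}$. The inequality*
$$\bar\xi_i\le-\mu_i(g_i-\gamma)\qquad\text{on }\{g_i>\gamma\}\tag{5.2}$$
*holds in each of the following situations:*

*(i) $\gamma=\Gamma_\theta\in[\epsilon_i,\overline\Gamma-\epsilon_i]$;*

*(ii) $\gamma>\overline\Gamma$, $\epsilon_i\to0$, and $i$ exceeds a deterministic index depending on γ.*

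PROOF: (i) In case (a), $g_i>R/2+\epsilon_i$ and $\epsilon_i\le R/2$ give $\bar\xi_i=R-2g_i\le-2\epsilon_ig_i/R$. This implies (5.2).

In case (b), we have $\gamma\le\bar g_i\le g_i$, so $\hat\theta_i\ge\theta$. Since $F_i\in\mathcal C_\theta$ and $M(n)\ge1$,
$$F_i(n)-\hat\theta_iM(n)\le-(\hat\theta_i-\theta)\qquad\text{for all }n.$$
Apply (3.3) and Lemma 3.2 at the parameter $\hat\theta_i$:
$$E[c_i-\bar g_i\ell_i\mid\mathcal G_i]\le-(\hat\theta_i-\theta)\,w_0\le-(\hat\theta_i-\theta)\,\bar g_i/2.$$
Since $\Gamma_\theta/\theta$ is nonincreasing, $\theta(\bar g_i-\gamma)\le\gamma(\hat\theta_i-\theta)\le\bar g_i(\hat\theta_i-\theta)$. Hence
$$\bar\xi_i\le-\tfrac\theta2(\bar g_i-\gamma)-(g_i-\bar g_i),$$
which implies (5.2).

(ii) It suffices to show that $c_i\le\gamma\ell_i$ on $\{g_i>\gamma\}$ for large $i$. If $R<2C$, case (a) applies for large $i$, and then $c_i=\overline\Gamma\ell_i$.

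If $R\ge2C$, then $\overline\Gamma=C$ and $c_i\le C\ell_i+R-2C$. This settles $R=2C$. If $R>2C$, then $\hat\theta_i<\theta_c<1$, so $\Psi_y(x)\le\lambda(x+1)/(1-\theta_c)$. Moreover $\bar g_i=C-\epsilon_i$, so $A\ge(C-\epsilon_i)/\epsilon_i\to\infty$. Thus the least possible cycle length tends to infinity, and the claim follows. □

**Theorem 5.1.** *Use $\pi^s$ with $\epsilon_i=\overline\Gamma/(2+\log i)$ and any $\beta\ge1$. Let $L_t$ be the cost of the first $t$ periods, and let $\theta\in(0,1]$.*

*(i) Under (H$_\theta$), $\limsup_{t\to\infty}L_t/t\le\Gamma_\theta$ w.p.1.*

*(ii) If moreover $F_i=G_\theta$ for all $i$, then $L_t/t\to\Gamma_\theta$ w.p.1. If also $\theta<\theta_*$, then $\hat\theta_i\to\theta$ w.p.1.*

PROOF: The margins satisfy $\sum B_i/i^2<\infty$ and $\sum\mu_i/i=\infty$. We shall use the fact that the squared distance $U$ to an interval satisfies
$$U(g+z)\le U(g)+U'(g)z+z^2.\tag{5.3}$$

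First let $U$ be the squared distance to $[0,R]$. Then $U'(g_i)\bar\xi_i\le0$ and $\xi_i^2\le K\ell_i^2(1+U(g_i))$. Hence
$$1+EU(g_{i+1})\le(1+KB_i/i^2)\,(1+EU(g_i)).$$
So $EU(g_i)$ is bounded, and
$$E\xi_i^2\le KB_i.\tag{5.4}$$

(i) Take $\gamma=\Gamma_\theta$ if $\theta<\theta_*$, and any $\gamma>\overline\Gamma$ otherwise. Let $V_i=((g_i-\gamma)^+)^2$. By (5.3) and Lemma 5.1, for all large $i$,
$$E[V_{i+1}\mid\mathcal G_i]\le V_i-\frac{2\beta\mu_i}{i}V_i+\frac{\beta^2}{i^2}E[\xi_i^2\mid\mathcal G_i].\tag{5.5}$$
The last terms are summable w.p.1, by (5.4). By the almost-supermartingale theorem [13], $V_i$ converges and $\sum\mu_iV_i/i<\infty$. Therefore $V_i\to0$, and we conclude that $\limsup g_i\le\Gamma_\theta$.

Summation by parts in (4.2) gives
$$\sum_{i\le n}\hat c_i=\sum_{i\le n}\Big(\ell_i-\frac1\beta\Big)g_i+\frac n\beta\,g_{n+1}.\tag{5.6}$$
The weights on the right are nonnegative, and their sum is $T_n=\ell_1+\dots+\ell_n\ge2n$. Hence $\limsup T_n^{-1}\sum_{i\le n}\hat c_i\le\Gamma_\theta$.

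By Lemma 4.1, (5.1) and the martingale strong law, $\sum_{i\le n}(c_i-\hat c_i)=o(n)$ w.p.1. Also $\ell_n=o(n)$ w.p.1, since $\sum E\ell_n^2/n^2<\infty$. So an incomplete last cycle is negligible, and (i) follows.

(ii) No rule costs less than $\Gamma_\theta$ under $G_\theta$. Hence $\bar\xi_i\ge\Gamma_\theta-g_i$ on $\{g_i<\Gamma_\theta\}$. The same argument, applied to $((\Gamma_\theta-g_i)^+)^2$, now gives $g_i\to\Gamma_\theta$. Both claims follow, by (5.6) and Lemma 3.3. □

With prior bounds on θ, the guarantee holds at a uniform rate.

**Theorem 5.2.** *Use $\pi^s$ with constant margins $\epsilon_i=\epsilon$ and $\beta\ge8R^2/\epsilon^2$. There is $K=K(q,C,R,\epsilon,\beta)$ such that*
$$EL_t\le t\,\Gamma_\theta+K\sqrt t\qquad\text{for all }t\ge1,$$
*whenever (H$_\theta$) holds and $\epsilon\le\Gamma_\theta\le\overline\Gamma-\epsilon$.*

PROOF: Now $B_i$ is constant, and (5.4) holds as before. Since $\theta\ge(\epsilon/2R)^2$, we have $\beta\mu_i\ge1$. So (5.5) holds for all $i$ with $\gamma=\Gamma_\theta$, and $Z_i=(i-1)(i-2)V_i$ satisfies
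$$E[Z_{i+1}\mid\mathcal G_i]\le Z_i+\beta^2E[\xi_i^2\mid\mathcal G_i].$$
Let $1\le N\le t$ be a random index with $\{N\ge i\}\in\mathcal G_i$. Then $EZ_{N+1}\le Kt$. Together with $EV_2\le K$, this gives $E[N^2V_{N+1}]\le Kt$. In particular, $EV_i\le K/i$.

Take $N$ to be the number of cycles that begin in the first $t$ periods. Then $T_N\le t+\ell_N$, and $E\ell_N\le(\sum_{i\le t}E\ell_i^2)^{1/2}\le K\sqrt t$. By Lemma 4.1 and (5.6),
$$EL_t\le E\sum_{i\le N}\hat c_i\le\gamma\,ET_N+\sum_{i\le t}E\big[\ell_i\sqrt{V_i}\big]+E\big[N\sqrt{V_{N+1}}\big].$$
The Cauchy–Schwarz inequality bounds the last two terms by $K\sqrt t$. □

*Remark 5.1:* For i.i.d. lifetimes, Theorem 5.1 applies with $\theta=\sup_nF(n)/M(n)$ whenever this is positive. For an NBUE law, this number is the reciprocal of the mean. By Corollary 3.1, no policy can guarantee less than $\Gamma_\theta$ over $\mathcal C_\theta$, even if θ is known. For a fixed nongeometric $F$, we do not claim that the estimates converge, or that $\pi^s$ attains the optimal cost for $F$ itself.

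## Appendix

**Proof of Theorem 3.2 (i):** Write $g=\Gamma(G)$ and $C_*=\min_{j\ge1}C_j>g$. Vectors $x\in\mathbb R^d_+$ are rows, $|x|$ is the sum of the entries, and pairs $(k,x)$ are ordered componentwise. With $\Lambda_y=\operatorname{diag}(f_j(y)/f_0(y))$, the odds of the fault states against the good state are updated at age $k$ by
$$\Psi_{k,y}(x)=\frac{(xQ+\theta_k\nu)\Lambda_y}{1-\theta_k}.$$
This map is nondecreasing in $(k,x)$.

*Step 1: a monotone stopping problem.* Let $E^{0,k}$ refer to a good unit of age $k$ under $G$, and $E^j$ to a unit in fault state $j$. Put
$$a_{k,\sigma}=E^{0,k}\sum_{t<\sigma}\big(C_{X_t}-g+D\,I[X_t=0,\,X_{t+1}\ne0]\big),\qquad b_\sigma(j)=E^j\sum_{t<\sigma}(C_{X_t}-g).$$
Both are well defined, possibly $+\infty$, since the expected time spent in the good state is at most $1/\theta_0$.

Let $\Pi_t=\prod_{s<t}(1-\theta_{k+s})$, and let $x_t$ be the odds started from $(k,x)$. Bayes' rule, applied term by term, gives
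$$a_{k,\sigma}+x\cdot b_\sigma=E_\infty\sum_{t<\sigma}\Pi_t\,e_{k+t}(x_t),\qquad e_k(x)=D\theta_k-g+\sum_jx(j)(C_j-g),\tag{A.1}$$
with the convention $0\cdot\infty=0$.

Minimizing (A.1) is a stopping problem with discount factors at most $1-\theta_0$ and running cost at least $-g$. Its value $v_k(x)\in[-g/\theta_0,0]$ is the fixed point of the contraction
$$v_k(x)=\min\Big\{0\,;\ e_k(x)+(1-\theta_k)\sum_yf_0(y)\,v_{k+1}(\Psi_{k,y}(x))\Big\}.\tag{A.2}$$
It is attained by $\sigma(k,x)$, the first $t$ with $v_{k+t}(x_t)=0$.

The contraction preserves the class of nonpositive functions that are nondecreasing in $(k,x)$. So $v$ is nondecreasing, and $\sigma(k,x)$ is nonincreasing in $(k,x)$ on every path. Set $\tau_G=\sigma(0,0)$.

*Step 2: finite means.* By (A.2), $v_k(x)=0$ once $|x|\ge g/(\theta_0(C_*-g))$. Let $x'_t\le x_t$ be the odds computed from 0 with the constant rate $\theta_0$. Under $\mathcal P_\infty$, $|x'_t|-\theta_0t$ is a submartingale, and $|x'_t|$ is bounded up to and including its first passage above that level. Optional stopping gives $E_\infty\tau_G<\infty$.

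Since $a_{0,\tau_G}=v_0(0)\le0$ and $C_*>g$, we also have $E^{0,0}\tau_G<\infty$.

Under $\mathcal P^{0,0}$, every string of $d$ readings has positive probability jointly with every fault state at time $d$. So the law of the readings under $\mathcal P^j$ is bounded by a multiple of their law under $\mathcal P^{0,0}$. Hence $E^j\tau_G<\infty$.

Finally, $\sigma(k,x)\le\tau_G$. Splitting at the failure time shows that, under any lifetime law,
$$E\sigma(k,x)\le E_\infty\tau_G+\max_jE^j\tau_G<\infty.$$

*Step 3: optimality.* Every rule with finite mean has $R-g+a_{0,\tau}=E_G[c-g\ell]\ge0$. Along a minimizing sequence for $J(\cdot,G)$, the mean length stays bounded, because
$$J(\tau,G)\ge C_*\,\frac{E_G\tau-1/\theta_0}{E_G\tau+1}\qquad\text{and}\qquad C_*>g.$$
So $E_G[c-g\ell]\to0$ along that sequence. Hence $v_0(0)=g-R$, and $\tau_G$ is optimal.

*Step 4: the cost formula.* Let $a(k,x)$ and $b(k,x)$ be the values of $a_{k,\sigma}$ and $b_\sigma$ at $\sigma=\sigma(k,x)$. The vector $b$ is nonnegative and nonincreasing, and $a\le0$. For $(k,x)\le(k',x')$,
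$$a(k',x')+x\cdot b(k',x')\ \ge\ v_{k'}(x)\ \ge\ v_k(x)\ =\ a(k,x)+x\cdot b(k,x).$$
Thus $a$ is nondecreasing. Define
$$\tilde a(k,x)=\sum_yf_0(y)\,a(k+1,\Psi_{k,y}(x)),\qquad \tilde b(k,x)=D+\sum_{j,y}\nu_jf_j(y)\,b(k+1,\Psi_{k,y}(x))(j).$$
Then $\Delta=\tilde b-\tilde a$ is bounded, nonnegative and nonincreasing. On the set where $v<0$, we have $a=-g+\tilde a+\theta_k\Delta$.

The set $\{v<0\}$ is a decreasing set, and $(0,0)$ is the least state. So the argument of Lemma 3.2 shows that $w_k=E_\infty[\Delta(k,x_k);\,\tau_G>k]$ is nonincreasing. It is summable by Step 2. Equations (3.4)–(3.6) now hold with $\theta_k$ in place of θ, and give
$$E_F[c-g\ell]=\sum_{n\ge1}(w_{n-1}-w_n)\Big(F(n)-\sum_{k<n}\theta_kS(k)\Big).$$
This is nonpositive under the stated condition. □

**Proof of Theorem 3.2 (ii):** Choose $n$ with $F(n)>\theta M(n)$, and take $d=1$ and $f_0=f_1$. Choose $g'$ with $G_\theta(n-1)<g'<G_\theta(n)$, and put
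$$R'=g'+\sum_{t<n}\big(g'-G_\theta(t)\big).$$
For $D\ge0$, set $C_1=1+D\theta$, $R=R'+D\theta$ and $g=g'+D\theta<C_1$. Then, for every rule,
$$c-g\ell=\big[R'+(\tau-\kappa)^+-g'\ell\big]+D\big[I[\kappa\le\tau]-\theta\min\{\kappa,\tau\}\big].$$

Under $G_\theta$, the second bracket has mean zero. The first has mean
$$R'-g'+E\sum_{t<\tau}\big(G_\theta(t)-g'\big)\ge0,$$
with equality only if $\tau=n$ w.p.1. So $\Gamma(G_\theta)=g$, and $\tau\equiv n$ is the unique optimal rule, for every $D$.

Under $F$, with this rule, the mean of the first bracket does not depend on $D$. The second has mean $F(n)-\theta M(n)>0$. Hence $J(\tau_G,F)>g$ for large $D$. □
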